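\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Delay-Independent Permanence of Lotka--Volterra Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when time delays can destroy coexistence in an $n$-species Lotka--Volterra system. We show that the stability of an associated Skorokhod problem keeps every bounded positive solution away from extinction, for all bounded constant, distributed or mass-conserving variable delays. For classical systems in which every pair of species competes, this condition is necessary and sufficient for permanence under all such delays and all uniformly small perturbations of the growth rates. We also prove that these delays cannot make a robustly permanent classical competitive system impermanent if it has at most three species. From four species on, a single constant delay can.
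\end{abstract}

\section{Introduction and Preliminaries}
Suppose that the species of a community coexist when their interactions are instantaneous. Do they still coexist when the interactions are delayed and, if not, what further condition is needed? We study this question for the generalised Lotka--Volterra system
\begin{equation}
\label{eq:GLV}
\dot x_i=g_i(x_i)\Big(c_i+d_i(t)+\sum_{j=1}^n a_{ij}f_j(x_j)+\sum_{j=1}^n b_{ij}D_{ij}[f_j(x_j)](t)\Big),
\end{equation}
$1\le i\le n$, where the $D_{ij}$ are delay operators and $d$ is a perturbation of the growth rates. The system is \emph{permanent} if there are $0<\kappa<R$ such that every positive solution eventually satisfies $\kappa\le x_i(t)\le R$ for all $i$.

Aleksandrov and Mason \cite{AM} considered \eqref{eq:GLV} with $d=0$ and one constant delay. They proved that diagonal Riccati stability of the pair $A,B$ makes an interior equilibrium globally stable for every delay, and then turned to ultimate boundedness. They also showed that diagonal stability of $A$ and $A+B$ does not imply their Riccati condition. Without that condition long delays may cause oscillations, and it is permanence rather than stability that decides whether the species survive.

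Delays are known to be harmless for permanence in two-species predator--prey and competition models \cite{WM,LT}; see also \cite{KUA}. In cooperative models they can destroy permanence by making solutions unbounded \cite{CLW}. For $n$ species, Hofbauer and So \cite{HSO} characterised global stability for all off-diagonal delays. For permanence there are sufficient conditions based on invasion rates, both without delay \cite{JAN,SCH,GH,HSC} and with it \cite{NNY,FS}. We are not aware of a necessary and sufficient delay-independent condition for general $n$, nor of a competitive Lotka--Volterra system whose permanence is destroyed by a delay. We provide both.

Our condition is the stability of a Skorokhod problem determined by $c$ and $A+B$. Theorem \ref{thm:Suff} shows that it keeps bounded solutions away from extinction, whatever the signs of the interactions. Theorem \ref{thm:Main} shows that it is also necessary when the system is classical and all pairs of species compete. Necessity refers to permanence under variable as well as constant delays, and under perturbations $d$ whose permitted size does not depend on the delays. Theorem \ref{thm:Const} shows that constant delays are enough whenever the obstruction is piecewise linear, in a sense made precise there. Theorems \ref{thm:Three} and \ref{thm:Four} show that delays are always harmless for robustly permanent classical competitive systems if and only if $n\le3$. The counterexample for $n=4$ has one constant delay and $d=0$.

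We now fix notation. Vector inequalities are componentwise, $v\gg0$ means that every $v_i$ is positive, and $|v|$ is the maximum norm. The functions $f_i,g_i$ are continuous on $[0,\infty)$, zero at $0$ and positive elsewhere, and $\int_0^1d\zeta/g_i(\zeta)=\infty$. Perturbations $d$ are measurable, and initial histories are continuous and positive. We write
$$M=-(A+B),\qquad r(y)=c-My .$$
An \emph{equilibrium} of the data $(c,M)$ is a vector $y\ge0$ with $y_ir_i(y)=0$ for all $i$. It is a \emph{boundary} equilibrium if some $y_i$ is zero. The data are \emph{competitive} if $c\gg0$, $m_{ij}\ge0$ and $m_{ii}>0$. We call \eqref{eq:GLV} a \emph{classical competitive} system if, in addition, $f_i(\zeta)=g_i(\zeta)=\zeta$ and $a_{ij},b_{ij}\le0$.

A delay operator is \emph{admissible}, with bound $h$, if it has one of the forms
\begin{equation}
\label{eq:D}
D[v](t)=\int_{[0,h]}v(t-s)\,k(ds),\qquad D[v](t)=(1-\dot\tau(t))\,v(t-\tau(t)).
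\end{equation}
Here $k$ is a probability measure, and $\tau$ is $C^1$ with $0\le\tau\le h$ and $\dot\tau<1$. The first form includes constant discrete delays. The factor $1-\dot\tau$ in the second is the usual one for variable maturation times \cite{NG}, and makes the delay conserve mass. For $v\ge0$ both forms satisfy
\begin{equation}
\label{eq:mass}
\Big|\int_s^t(D[v]-v)\Big|\le h\sup_{[s-h,t]}v,\qquad
\int_s^tD[v]\ge\int_s^{t-h}v ,
\end{equation}
the second inequality for $t\ge s+h$.

For competitive data, the undelayed system
\begin{equation}
\label{eq:ODE}
\dot x_i=x_ir_i(x),\qquad 1\le i\le n,
\end{equation}
is \emph{robustly permanent} if it is permanent for all competitive data near $(c,M)$. We write $E_i$ for the equilibrium with only species $i$ present. The following facts are standard; see \cite{HS} for (i) and (ii), and \cite{SCH} for (iii).

\begin{proposition}
\label{prop:Known}
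Consider \eqref{eq:ODE} with competitive data.
\begin{itemize}
\item[(i)] If $y$ is a boundary equilibrium with $r_i(y)<0$ whenever $y_i=0$, then some positive solution converges to $y$.
\item[(ii)] Let $n=3$ and $r_{i+1}(E_i)>0>r_{i-1}(E_i)$, with indices modulo $3$. If $\prod_ir_{i+1}(E_i)<\prod_i|r_{i-1}(E_i)|$, the system is not permanent.
\item[(iii)] For a compactly supported ergodic probability measure $\mu$, almost all points have the same set of positive coordinates. The mean of $\mu$ is an equilibrium with that set of positive coordinates.
\end{itemize}
\end{proposition}

\begin{theorem} \cite{SCH,GH}
\label{thm:Morse}
Consider \eqref{eq:ODE} with competitive data. Let $K_1,\dots,K_m$ be a Morse decomposition of the maximal compact invariant subset of the boundary of $\mathbb{R}^n_+$. Suppose that for each $k$ there is $p\gg0$ with $\int p^Tr\,d\mu>0$ for all ergodic probability measures $\mu$ on $K_k$. Then \eqref{eq:ODE} is robustly permanent.
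\end{theorem}

\section{Permanence and the Skorokhod Problem}
For $\varepsilon\ge0$, an \emph{$\varepsilon$-path} of $(c,M)$ is a Lipschitz function $z:[0,\infty)\to\mathbb{R}^n$ for which there are bounded measurable functions $y$ (the \emph{control}) and $d$ such that, almost everywhere,
\begin{equation}
\label{eq:SP}
\dot z=c-My+d,\qquad z\le0,\quad y\ge0,\quad y_iz_i=0,\quad |d|\le\varepsilon .
\end{equation}
A \emph{path} is a $0$-path. We call $(c,M)$ \emph{Skorokhod stable} if every path tends to $0$ as $t\to\infty$. One should think of $z_i$ as the logarithm of a density, viewed on a large scale, and of $y_i$ as a time average of that density.

For $d=0$, the function $-z$ solves the Skorokhod problem on the orthant with drift $-c$ and reflection matrix $M$. Its stability is the condition used by Dupuis and Williams \cite{DW} to prove positive recurrence of reflected Brownian motion. Lemma \ref{lem:Unif} and the scaling argument for Theorem \ref{thm:Suff} adapt the fluid limit method of queueing theory \cite{DAI,STO}. Piecewise linear limits of logarithmic densities also occur in adaptive dynamics \cite{CKS}.

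Since $\dot z_i=0$ almost everywhere on $\{z_i=0\}$, every $\varepsilon$-path satisfies
\begin{equation}
\label{eq:comp}
y_i\,(r_i(y)+d_i)=0\quad\mbox{almost everywhere.}
\end{equation}
For competitive data this gives $y_i\le(c_i+\varepsilon)/m_{ii}$.

\begin{lemma}
\label{lem:Unif}
Let $(c,M)$ be Skorokhod stable and let $Y>0$. There are $T>0$ and $0<\varepsilon\le1$ such that every $\varepsilon$-path with $|y|\le Y$ and $|z(0)|\le1$ satisfies $|z|\le1/4$ on $[T,2T]$.
\end{lemma}
\textbf{Proof:} All controls below are bounded by $Y$. The set of paths is invariant under time shifts, concatenation and the rescaling $z\mapsto\lambda z(\cdot/\lambda)$. Any sequence of $\varepsilon_\nu$-paths with bounded initial values and $\varepsilon_\nu\to0$ has a subsequence converging locally uniformly to a path. Indeed, we may take weak-$*$ limits of the controls, and on a compact interval where the limit has $z_i<0$ the $i$th controls eventually vanish.

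There is $T_1$ such that every path with $|z(0)|=1$ has $|z(t)|\le1/2$ for some $t\le T_1$. Otherwise a limit path would satisfy $|z|\ge1/2$ for all time. Rescaling and iterating, we see that every path reaches $0$ by time $2T_1|z(0)|$. No path can leave $0$: it would have to return, and repeating the excursion would give a path that does not converge. With $T=2T_1$, every path with $|z(0)|\le1$ therefore vanishes on $[T,\infty)$. The existence of $\varepsilon$ now follows by compactness.

\begin{theorem}
\label{thm:Suff}
Let $(c,M)$ be Skorokhod stable.
\begin{itemize}
\item[(i)] For each $R>0$ there is $\varepsilon>0$, and for each $h$ there is then $\kappa>0$, with the following property. If $|d|\le\varepsilon$ and the delays are admissible with bound $h$, then every positive solution of \eqref{eq:GLV} with $\limsup_{t\to\infty}|x(t)|<R$ has $\liminf_{t\to\infty}x_i(t)\ge\kappa$ for all $i$.
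\item[(ii)] If the data are competitive, there is $\varepsilon>0$, depending only on $(c,M)$, such that every classical competitive system \eqref{eq:GLV} with these data, admissible delays and $|d|\le\varepsilon$ is permanent.
\end{itemize}
\end{theorem}
\textbf{Proof:} (i) Let $Y$ bound all the $f_j$ on $[0,R]$, and take $T,\varepsilon$ from Lemma \ref{lem:Unif}. Consider a solution with $|x|\le R$ on $[t_0-h,\infty)$, and put
$$z_i(t)=-\int_{x_i(t)}^R\frac{d\zeta}{g_i(\zeta)}\le0,\qquad y_i(t)=f_i(x_i(t)).$$
By \eqref{eq:mass}, for $t\ge t_0$,
\begin{equation}
\label{eq:int}
\Big|z(t)-z(t_0)-\int_{t_0}^t(c-My+d)\Big|\le hY\max_i\sum_j|b_{ij}| .
\end{equation}
We claim that there is $L_0$, the same for all such solutions, delays and perturbations, such that for $L\ge L_0$
\begin{equation}
\label{eq:half}
|z(t_0)|\le L\quad\Longrightarrow\quad|z|\le L/2\ \mbox{ on }[t_0+TL,\,t_0+2TL].
\end{equation}
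Suppose that \eqref{eq:half} fails along a sequence with $L\to\infty$. Pass to a subsequence along which $z(t_0)/L$ converges and the functions $y(t_0+Lt)$, $d(t_0+Lt)$ converge weak-$*$. By \eqref{eq:int}, $z(t_0+Lt)/L$ converges locally uniformly to a Lipschitz function. On any compact interval where the $i$th component of this limit is negative, the unscaled $z_i$ tend uniformly to $-\infty$, so $x_i$ and $y_i$ tend uniformly to $0$. The limit is therefore an $\varepsilon$-path with control bounded by $Y$. It has norm at most $1$ initially and at least $1/2$ somewhere in $[T,2T]$, contradicting Lemma \ref{lem:Unif}.

Repeated use of \eqref{eq:half} brings $|z|$ down to $L_0$ in finite time. Further use with $L=L_0$ shows that eventually $|z|\le L_0/2$. As $\int_0^1d\zeta/g_i=\infty$, this is a positive lower bound for each $x_i$.

(ii) Apply Lemma \ref{lem:Unif} with $Y=\max_i(c_i+1)/m_{ii}$. By \eqref{eq:comp}, the control of the limiting $\varepsilon$-path above is bounded by this number whatever the value of $R$. So (i) holds with an $\varepsilon$ that depends only on $(c,M)$.

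It remains to find an ultimate upper bound. Put $a=c_i+1$ and $\ell=h+1$. Since $\dot x_i\le ax_i$, solutions exist for all time, and $x_i(s)\ge e^{-a\ell}x_i(t)$ for $0\le t-\ell\le s\le t$. By \eqref{eq:mass},
$$\log x_i(t)-\log x_i(t-\ell)\le a\ell-m_{ii}\int_{t-\ell}^{t-h}x_i\le a\ell-m_{ii}e^{-a\ell}x_i(t).$$
Thus $x_i(t)\le\max\{R_i,\,e^{-1}x_i(t-\ell)\}$, where $R_i=(a\ell+1)e^{a\ell}/m_{ii}$. Hence $\limsup x_i\le R_i$, which completes the proof.

\vspace{5mm}

The Skorokhod problem may have several paths from the same initial point, and the undelayed system need not follow all of them. The point of the next theorem is that a delayed system can be made to follow any one.

\begin{theorem}
\label{thm:Main}
Let $c\gg0$ and $m_{ij}>0$ for all $i,j$. The following are equivalent.
\begin{itemize}
\item[(i)] $(c,M)$ is Skorokhod stable.
\item[(ii)] There is $\varepsilon>0$ such that the system
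\begin{equation}
\label{eq:CLV}
\dot x_i=x_i\Big(c_i+d_i(t)-\sum_{j=1}^nm_{ij}D_{ij}[x_j](t)\Big)
\end{equation}
is permanent for all admissible delays and all $|d|\le\varepsilon$.
\item[(iii)] There is $\varepsilon>0$ such that, for all admissible delays and all $|d|\le\varepsilon$, every positive solution of \eqref{eq:CLV} has $\liminf_{t\to\infty}\min_ix_i(t)>0$.
\end{itemize}
\end{theorem}
\textbf{Proof:} Theorem \ref{thm:Suff} gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear.

\emph{$(iii)\Rightarrow(i)$}: Let $z$ be a path that does not tend to $0$, and let $\varepsilon>0$ be given. We construct a solution violating (iii).

While all components of $z$ are negative we have $\dot z=c\gg0$. So $\max_iz_i$ reaches $0$ and stays there, and after a time shift it vanishes identically. For almost every $t$ we then have $(My)_i=c_i$ for some $i$. As all entries of $M$ are positive, there is $0<\theta\le\min_ic_i$ such that
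\begin{equation}
\label{eq:theta}
(My(t))_k\ge\theta\quad\mbox{for all $k$ and almost all $t$.}
\end{equation}

Let $0<\eta\le\theta/2$ be small. If $z$ is bounded, replace it by the function taking the value $e^{\alpha s}z(s)$ at time $t=\int_0^se^{\alpha u}du$, with control $y(s)$, where $\alpha=\eta/\sup|z|$. Its derivative with respect to $t$ is $\dot z(s)+\alpha z(s)$. In either case we now have an unbounded $\eta$-path, still denoted by $z$, which satisfies \eqref{eq:theta}. Let $\Gamma$ be its Lipschitz constant.

Fix a smooth probability density $\rho$ supported in $(0,1)$. For large $L$ write $\bar v(t)=\int_0^1v(t+Ls)\rho(s)\,ds$, and define
$$q_i=\min\{0,\,z_i+\Gamma L\},\qquad x_i=\bar y_i+\eta\,e^{\bar q_i},\qquad d=\dot{\bar z}-c+Mx .$$
The functions $x$ and $d$ are smooth, and $x$ is positive and bounded. Since $|x-\bar y|\le\eta$, we have $|d|\le\min\{\varepsilon,\theta/8\}$ if $\eta$ is small enough, whatever the value of $L$.

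If $y_i$ is not almost everywhere zero on $[t,t+L]$, then $z_i$ vanishes somewhere in that interval. In this case $|\bar z_i(t)|\le\Gamma L$, $\bar q_i(t)=0$ and $x_i(t)\ge\eta$. Otherwise $\bar y_i(t)=\dot{\bar y}_i(t)=0$. As $|q_i-z_i|\le\Gamma L$, it follows that
\begin{equation}
\label{eq:offset}
\log x_i-\bar z_i\ \mbox{ is bounded on }[0,\infty).
\end{equation}
The same alternative gives $|\dot{\bar y}_i|/x_i=O(1/(\eta L))$. Also $\dot q_i\le\max\{0,\dot z_i\}\le c_i-\theta/2$ by \eqref{eq:theta}. For $L$ large enough, therefore,
\begin{equation}
\label{eq:rate}
\dot x_i/x_i\le c_i-\theta/4 .
\end{equation}

Choose a constant $K$ with $\log x_i-\bar z_i+K\ge1$ for all $i$ and $t$, and define $\tau_i(t)$ by
$$\int_{t-\tau_i(t)}^t(Mx(s))_i\,ds=\log x_i(t)-\bar z_i(t)+K .$$
The integrand is at least $\theta$. By \eqref{eq:offset} there is $h$ such that, for $t\ge h$, the function $\tau_i$ is well defined and smooth, with $0<\tau_i\le h$. Differentiating and using the definition of $d$, we obtain
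$$\dot x_i/x_i=c_i+d_i-(1-\dot\tau_i)\,(Mx(t-\tau_i))_i .$$
By \eqref{eq:rate}, $1-\dot\tau_i>0$. Hence, from time $h$ on, $x$ solves \eqref{eq:CLV} with admissible delays of the second form in \eqref{eq:D}. Finally, $\bar z$ is unbounded and nonpositive, so \eqref{eq:offset} gives $\liminf\min_ix_i=0$. This completes the proof.

\section{Applications}
We first recover the condition of Jansen \cite{JAN}, which amounts to a linear Lyapunov function for \eqref{eq:SP}.

\begin{proposition}
\label{prop:Jansen}
If there is $p\gg0$ with $p^Tr(y)>0$ for every boundary equilibrium $y$, then $(c,M)$ is Skorokhod stable.
\end{proposition}
\textbf{Proof:} Consider a path. By \eqref{eq:comp}, its control is a boundary equilibrium at almost every time when $z\ne0$. The control is bounded and the set of boundary equilibria is closed. So $-p^Tz$ decreases at a rate bounded away from zero whenever it is positive, and it vanishes after a finite time.

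\vspace{5mm}

This identifies what survives of the stability theorem of \cite{AM} when only $A+B$ is assumed to be diagonally stable.

\begin{corollary}
\label{cor:Diag}
Suppose that $M^TP+PM$ is positive definite for some positive diagonal $P$, and that $y^*=M^{-1}c\gg0$. Then $(c,M)$ is Skorokhod stable. For $d=0$ and any admissible delays, every bounded positive solution of \eqref{eq:GLV} stays away from the boundary, and $t^{-1}\int_0^tf_i(x_i(s))\,ds\to y_i^*$.
\end{corollary}
\textbf{Proof:} Put $p=Py^*$. At a boundary equilibrium, $y^TPr(y)=0$ and $y\ne y^*$, so
$$p^Tr(y)=(y^*-y)^TPM(y^*-y)>0 .$$
Now apply Proposition \ref{prop:Jansen} and Theorem \ref{thm:Suff}. The function $z$ in \eqref{eq:int} is then bounded, and dividing \eqref{eq:int} by $t$ gives the limit of the averages.

\vspace{5mm}

Next we show that delays are harmless for up to three competitors. The sign analysis in the proof is the familiar one for three species \cite{HS}.

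\begin{theorem}
\label{thm:Three}
Let $n\le3$, let $(c,M)$ be competitive, and suppose that \eqref{eq:ODE} is robustly permanent. Then $(c,M)$ is Skorokhod stable. In particular, every classical competitive system \eqref{eq:GLV} with these data, admissible delays and $d=0$ is permanent.
\end{theorem}
\textbf{Proof:} At every boundary equilibrium $y$, some $r_i(y)$ is positive. Otherwise $y\ne0$, and by slightly increasing the entries $m_{ij}$ with $y_i=0<y_j$ we could contradict permanence through Proposition \ref{prop:Known}(i). Hence $p^Tr(y)>0$ for every $p\gg0$ if $y=0$ or if $y$ has exactly one zero component. By Proposition \ref{prop:Jansen}, it remains to find, for $n=3$, a vector $p\gg0$ with $p^Tr(E_i)>0$ for $i=1,2,3$.

If there is none, Ville's theorem of the alternative gives a non-zero $\lambda\ge0$ with
\begin{equation}
\label{eq:Ville}
\lambda_1r(E_1)+\lambda_2r(E_2)+\lambda_3r(E_3)\le0 .
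\end{equation}
Relabel so that $\lambda_1>0$ and $r_2(E_1)>0$. The second component of \eqref{eq:Ville} forces $\lambda_3>0$ and $r_2(E_3)<0$, so $r_1(E_3)>0$. The first component then forces $\lambda_2>0$ and $r_1(E_2)<0$, so $r_3(E_2)>0$. The third forces $r_3(E_1)<0$.

Multiplying the three inequalities gives $\prod_ir_{i+1}(E_i)\le\prod_i|r_{i-1}(E_i)|$. A small increase in $m_{31}$ makes this strict, and Proposition \ref{prop:Known}(ii) then contradicts robust permanence. The last assertion of the theorem follows from Theorem \ref{thm:Suff}(ii).

\section{Constant Delays - A Closer Look}
The delays constructed for Theorem \ref{thm:Main} vary with time. Call a path \emph{piecewise linear} if its control is constant on the intervals of a partition of $[0,\infty)$ whose lengths are bounded away from zero. Such paths can be followed with constant delays. We use the large spikes of the delayed logistic equation (see \cite{FOW}), whose mass is very sensitive to the growth rate.

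\begin{theorem}
\label{thm:Const}
Suppose that the competitive data $(c,M)$ have an unbounded piecewise linear path. Then for every $\varepsilon>0$ there are constants $\tau_{ij}>0$ and a perturbation $|d|\le\varepsilon$ such that
$$\dot x_i=x_i\Big(c_i+d_i(t)-\sum_{j=1}^nm_{ij}x_j(t-\tau_{ij})\Big)$$
has a positive solution with $\liminf_{t\to\infty}\min_ix_i(t)=0$.
\end{theorem}
\textbf{Proof:} We may assume that $\varepsilon\le\min_ic_i$. We choose $\eta>0$ small and then $h$ large, and put
$$\ell=e^h,\qquad H=h^2,\qquad\tau_{ii}=h/c_i,\qquad\tau_{ij}=3H\quad(i\ne j).$$
The constants $C$, and those implied by $O(\cdot)$, depend only on $(c,M)$.

After subdividing and rescaling, the control takes a constant value $y^k$ on each interval $[s_k,s_{k+1}]$, where $s_0=0$ and $\ell_k=s_{k+1}-s_k\in[\ell,2\ell]$. Call species $i$ \emph{active} in round $k$ if $z_i(s_k)\ge-\eta\ell$; this holds whenever $y^k_i>0$. For active species put $w_i^k=0$ and $\Lambda_i^k=\ell_k(y_i^k+\eta)\in[\eta\ell,C\ell]$. For the others put $w_i^k=z_i(s_k)$ and $\Lambda_i^k=0$. The sequence $w^k\le0$ is unbounded, and
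\begin{equation}
\label{eq:rounds}
w^{k+1}-w^k=\ell_kc-M\Lambda^k+O(\eta\ell).
\end{equation}

Let $x_j^\flat$ equal $x_j$ on the windows $[s_k,s_k+3H]$ of those rounds in which $j$ is active, and $0$ elsewhere. Starting from a constant history, we construct a solution of
\begin{equation}
\label{eq:flat}
\dot x_i=x_i\Big(c_i+\hat d_i-\sum_jm_{ij}x^\flat_j(t-\tau_{ij})\Big)
\end{equation}
such that
\begin{equation}
\label{eq:goal}
|\hat d|\le\varepsilon/2,\qquad\log x_i(s_k)=w_i^k-Hc_i,\qquad0\le x_i-x_i^\flat\le e^{-Hc_i}.
\end{equation}
This proves the theorem, since the terms $m_{ij}(x_j-x_j^\flat)(t-\tau_{ij})$ can be absorbed into $d$. Suppose that the construction has reached $s_k$.

\emph{The window $[s_k,s_k+3H]$.} Here the terms of \eqref{eq:flat} with $j\ne i$ vanish. For an inactive species take $\hat d_i=0$, so that $\log x_i\le-\eta\ell+2Hc_i$.

For an active species take $a=c_i+\hat d_i$ constant, with $|a-c_i|\le\varepsilon/2$. Write $u(t)=\log x_i(s_k+t)$ and $X(t)=\int_0^te^{u}$, with $X(t)=0$ for $t<0$. Put $\tau=\tau_{ii}$ and $t_0=c_iH/a\le2H$. Then
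$$u(t)=a(t-t_0)-m_{ii}X(t-\tau).$$
In particular $u\le a(t-t_0)$ and $X(t_0)\le1/a$. Hence $u\ge a(t-t_0)-m_{ii}/a$ for $t\le t_0+\tau$, which gives
$$X(t_0+s)\ge C^{-1}(e^{as}-1),\qquad0\le s\le\tau .$$
So $m_{ii}X(t_0+s^*)\ge4aH$ for some $s^*=O(\log h)$, and then $u\le-aH$ on $[t_0+s^*+\tau,3H]$. Together with $u\le a(t-t_0)$, these estimates give
$$C^{-1}(e^{a\tau}-1)\le X(3H)\le h^Ce^{a\tau},\qquad X(3H)-X(3H-\tau)\le1 .$$
Now $e^{a\tau}=\ell^{a/c_i}$. For large $h$, we therefore have $X(3H)<\eta\ell$ when $a=c_i-\varepsilon/2$, and $X(3H)>\Lambda_i^k$ when $a=c_i+\varepsilon/2$. By continuity we can choose $a$ so that $X(3H)=\Lambda_i^k$. At the end of the window every species, active or not, satisfies $\log x_i\le-\eta\ell/C$.

\emph{The rest of the round.} Take $\hat d=0$ on $[s_k+3H,s_k+6H]$. There $\log x_i$ rises by at most $3Hc_i$, and so stays below $-Hc_i$. By the end of this interval all the mass produced in the window has acted, and thus
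$$\log x(s_k+6H)=w^k-M\Lambda^k+O(H).$$
On $[s_k+6H,s_{k+1}]$ the delayed terms in \eqref{eq:flat} vanish. By \eqref{eq:rounds}, a constant $\hat d=O(\eta+H/\ell)$ brings $\log x$ exactly to $w^{k+1}-Hc$ at time $s_{k+1}$. On this interval $\log x_i$ is affine, and it is at most $-Hc_i$ at both ends. So \eqref{eq:goal} holds throughout the round, and the induction is complete.

\section{Lotka--Volterra Systems with Four Species}
We now show that Theorem \ref{thm:Three} fails for $n=4$. The example has the form studied in \cite{AM}, with a single non-zero entry in $B$ and instantaneous self-limitation:
\begin{equation}
\label{eq:Ex}
\begin{aligned}
\dot x_1&=x_1\big(1-x_1-\tfrac12x_2(t-\tau)-2x_3\big),\\
\dot x_2&=50\,x_2\big(1-x_2-4x_3-4x_4\big),\\
\dot x_3&=x_3\big(1-\tfrac74x_1-x_3-2x_4\big),\\
\dot x_4&=x_4\big(1-\tfrac65x_1-\tfrac12x_2-x_4\big).
\end{aligned}
\end{equation}

\begin{theorem}
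\label{thm:Four}
\begin{itemize}
\item[(i)] For $\tau=0$ the system \eqref{eq:Ex} is robustly permanent.
\item[(ii)] There is $\tau_0$ such that, for every $\tau\ge\tau_0$, the solutions from a non-empty open set of positive histories satisfy $\liminf_{t\to\infty}x_i(t)=0$ for $i=1,2,3,4$.
\item[(iii)] For every $n\ge4$ there is a robustly permanent competitive system \eqref{eq:ODE} that ceases to be permanent when one off-diagonal term is given a sufficiently long constant delay.
\end{itemize}
\end{theorem}
\textbf{Proof:} Solving the linear equations on each face gives eight boundary equilibria. Four of them, with their growth rates, are
$$\begin{array}{l|rrrr}
&r_1&r_2&r_3&r_4\\\hline
E_1=(1,0,0,0)&0&50&-3/4&-1/5\\
E_{12}=(\frac12,1,0,0)&0&0&1/8&-1/10\\
E_3=(0,0,1,0)&-1&-150&0&1\\
E_4=(0,0,0,1)&1&-150&-1&0
\end{array}$$
The others are $0$, $E_2$, $E_{13}=(\frac25,0,\frac3{10},0)$ and $E_{123}=(\frac12,\frac12,\frac18,0)$. At these, $r_4$ takes the positive values $1$, $\frac12$, $\frac{13}{25}$ and $\frac3{20}$.

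At each equilibrium in the table the linearisation is triangular after reordering the variables. For every $\tau$ it has one positive characteristic root, which belongs to the unique invading species, and its other roots are negative. The subsystems on the faces $\{3,4\}$, $\{1,4\}$ and $\{1,2\}$ are cascades of logistic equations, whose positive solutions tend to $E_4$, $E_1$ and $E_{12}$ respectively. So for every $\tau$ there are connections
$$E_3\to E_4\to E_1\to E_{12}.$$
What depends on $\tau$ is the outcome when species $3$ invades $E_{12}$. In Steps 1 and 3, $x$ is a solution defined on $\mathbb{R}$, with $x_1,x_2,x_3>0$ and $x_4=0$, which tends to $E_{12}$ as $t\to-\infty$. Note that $x_2\le1$.

\emph{Step 1: if $\tau=0$ then $x(t)\to E_{123}$.} The function $v=x_1x_2^{-1/100}$ satisfies
$$\dot v=v\big(\tfrac12-x_2^{1/100}v\big).$$
Suppose that $x_2\ge1/4$ on $(-\infty,t]$, so that $0.985\le x_2^{1/100}\le1$ there. Comparison with logistic equations gives in turn, on that interval,
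$$0.5\le v\le0.51,\qquad0.49\le x_1\le0.51,\qquad x_3\le0.1425,\qquad x_2\ge0.43 .$$
Hence $x_2$ never reaches $1/4$, and these bounds hold for all time. They also give $\liminf x_3\ge0.1$.

Write $\mathrm{osc}=\limsup-\liminf$, taken as $t\to\infty$. The same comparisons give $\mathrm{osc}\log v\le0.01\,\mathrm{osc}\log x_2$, and then
$$\mathrm{osc}\log x_1\le0.02\,\mathrm{osc}\log x_2,\qquad\mathrm{osc}\,x_2\le4\,\mathrm{osc}\,x_3\le7\,\mathrm{osc}\,x_1 .$$
Thus $\mathrm{osc}\,x_2\le(7\cdot0.51\cdot0.02/0.43)\,\mathrm{osc}\,x_2$. The factor is less than $1$, so all these oscillations vanish. The limit of $x$ is an equilibrium with three positive components, which must be $E_{123}$.

\emph{Step 2: proof of (i).} Within the face $x_4=0$, the linearisation at $E_{123}$ has characteristic polynomial
$$\lambda^3+\tfrac{205}8\lambda^2+\tfrac{495}{32}\lambda+\tfrac{25}{16},$$
which is Hurwitz. So $\{E_{123}\}$ is an attractor of the boundary flow.

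Suppose that the only orbit in $\mathbb{R}^4_+$ leaving a hyperbolic equilibrium converges to an attractor. Adjoining the equilibrium and the orbit then gives another attractor, since nearby solutions either converge to the equilibrium or leave close to that orbit. By Step 1 we may adjoin $E_{12}$, $E_1$, $E_4$ and $E_3$ in this order. Let $K$ be the dual repeller of the resulting attractor in the maximal compact invariant subset of the boundary. Then
$$\{E_{123}\},\ \{E_{12}\},\ \{E_1\},\ \{E_4\},\ \{E_3\},\ K$$
is a Morse decomposition.

Each of the five equilibria has an invading species, and we take $p\gg0$ close to the corresponding unit vector. Now let $\mu$ be an ergodic measure on $K$. If its mean were one of the equilibria in the table, then $\mu$ would be carried by an open face on which all solutions converge to that equilibrium. It would be the point mass there, which is not carried by $K$. So by Proposition \ref{prop:Known}(iii) the mean is one of $0,E_2,E_{13},E_{123}$. As $r$ is affine, any $p\gg0$ close to $(0,0,0,1)$ serves for $K$. Theorem \ref{thm:Morse} now gives (i).

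\emph{Step 3: if $\tau$ is large then $x(t)\to E_3$.} Consider the planar competitive system
\begin{equation}
\label{eq:planar}
\dot u=u\big(\tfrac{11}{20}-u-2w\big),\qquad\dot w=w\big(1-\tfrac74u-w\big).
\end{equation}
In the nonnegative quadrant the line $u+2w=\frac{11}{20}$ lies strictly below the line $\frac74u+w=1$, so all positive solutions tend to $(0,1)$. Let $\tau_0$ be a time at which the solution from $(\frac{11}{20},\frac1{40})$ has $u\le\frac1{10}$ and $w\ge\frac34$, and let $\tau\ge\tau_0$.

As long as $x_2(t-\tau)$ has remained at least $\frac9{10}$, we have $\dot x_1\le x_1(\frac{11}{20}-x_1-2x_3)$, and hence $x_1\le\frac{11}{20}$. During this time the inequalities $x_1\le u$, $x_3\ge w$ between $x$ and a solution of \eqref{eq:planar} are preserved. If $x_2$ never fell to $\frac9{10}$ we would get $x_3\to1$ and $x_2\to0$, a contradiction.

Let $t_0$ be the first time at which $x_2=\frac9{10}$. Then $\dot x_2(t_0)\le0$, so $x_3(t_0)\ge\frac1{40}$. The comparison is valid on $[t_0,t_0+\tau]$, and at time $t_0+\tau_0$ it gives
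$$x_1\le\tfrac1{10},\qquad x_3\ge\tfrac34 .$$
When $x_4=0$ these two inequalities persist, whatever the values of $x_2(t-\tau)\ge0$, and they force $x_1$ and $x_2$ to decay exponentially. Hence $x(t)\to E_3$.

\emph{Step 4: proof of (ii).} Fix $\tau\ge\tau_0$. List the equilibria in the table as $F_0,F_1,F_2,F_3$, with indices modulo $4$. The invader $j_k$ at $F_k$ is species $2,3,4,1$ respectively, with growth rate $\gamma_k=50,\frac18,1,1$. The next invader $j_{k+1}$ is absent at $F_k$, where it decays at the rate $\sigma_k=\frac34,\frac1{10},1,150$. Thus $\prod_k\sigma_k/\gamma_k=9/5$.

If $x_{j_k}$ is regarded as an input, the other three equations are exponentially stable at $F_k$. By variation of constants there are $C,\alpha>0$ with the following property for all small $\xi>0$. If the history at time $t_0$ is within $\xi$ of $F_k$ and $x_{j_k}\le\xi$ on $[t_0,t]$, then
\begin{equation}
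\label{eq:local}
|x(t)-F_k|\le C\xi e^{-\alpha(t-t_0)}+C\sup_{t_0\le s\le t}e^{-\alpha(t-s)}x_{j_k}(s).
\end{equation}
During this time all per capita growth rates are within $C'\xi$ of those in the table. Fix $\xi$ so small that the non-zero rates keep their signs, and that the numbers $\beta_k=(\sigma_k-C'\xi)/(\gamma_k+C'\xi)$ have product greater than $3/2$.

Say that a positive solution \emph{enters stage $k$ with depth $a$} at time $t_0$ if its history is then within $\xi$ of $F_k$ and $x_{j_k}(t_0)\le\xi e^{-a}$. The invader first reaches $\xi$ at a finite time $t_1$, and
$$t_1-t_0\ge a/(\gamma_k+C'\xi),\qquad x_{j_{k+1}}(t_1)\le\xi e^{-\beta_ka}.$$

We claim that there are $a_0,T_0$ such that, if $a\ge a_0$, the history is within $\xi$ of $F_{k+1}$ at some time in $[t_1,t_1+T_0]$. Otherwise take a sequence of counterexamples with $a,T_0\to\infty$, translated so that $t_1=0$. They are uniformly bounded, so a subsequence converges locally uniformly to a solution on $\mathbb{R}$ with $x_{j_k}(0)=\xi$. In this limit the species with negative rates at $F_k$ vanish identically, and $x_{j_k}\to0$ exponentially as $t\to-\infty$. By \eqref{eq:local} the limit tends to $F_k$ as $t\to-\infty$. By Step 3 and the three connections noted earlier, it tends to $F_{k+1}$ as $t\to\infty$. This contradiction proves the claim.

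No per capita growth rate exceeds $50$. So entry to stage $k$ with depth $a\ge a_0$ is followed by entry to stage $k+1$ with depth $\beta_ka-50T_0$. Over four stages a sufficiently large depth $a$ becomes at least $\frac32a-C''$, with all intermediate depths above $a_0$. If the initial depth is large enough, the depths therefore tend to infinity. Each species is the invader once in every four stages, so $\liminf x_i=0$ for all $i$. The positive histories that enter stage $0$ with a given depth contain a non-empty open set, and (ii) follows.

\emph{Step 5: proof of (iii).} Adjoin uncoupled equations $\dot x_i=x_i(1-x_i)$ one at a time. The delayed system clearly remains impermanent. For the undelayed system, replace each Morse set $K_k$ by $K_k\times\{1\}$, and add the set $\mathcal{A}\times\{0\}$, where $\mathcal{A}$ is the global attractor of the previous system. This is a Morse decomposition of the new boundary flow. The new species has growth rate $0$ on the sets $K_k\times\{1\}$ and $1$ on $\mathcal{A}\times\{0\}$, so Theorem \ref{thm:Morse} applies again. This completes the proof.

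\vspace{5mm}

\textbf{Comment:} The example shows why the criterion must take account of every path. When species $3$ invades $E_{12}$, a path of \eqref{eq:SP} can continue with control $E_{123}$ or with control $E_3$. The undelayed system makes the first choice, after which species $4$ can invade the three residents. The delayed system makes the second and enters an attracting boundary cycle. The equilibria, and the invasion rates at them, are the same in both systems.

\section{Concluding Remarks}
For classical systems in which all pairs of species compete, Skorokhod stability characterises permanence under all admissible delays and uniformly small perturbations of the growth rates. For competitive systems it follows from robust permanence without delay when $n\le3$, but not when $n\ge4$.

Two questions remain open. We do not know whether constant delays suffice in Theorem \ref{thm:Main} when there is no unbounded piecewise linear path. Also, for interactions of mixed sign, Theorem \ref{thm:Suff} assumes that solutions are bounded, and we have not characterised the pairs $A,B$ for which this holds.

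\end{document}
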